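# Testing Probabilistic Circuits Against Intractable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic circuit (PC) often serves as a tractable substitute for a model in which inference is hard. Sampling measures the total variation distance between the two only up to additive error, and so cannot tell a very small distance from zero.

We show that, for the standard graphical models over Boolean variables, relative error needs tractable inference on one side only. We give a fully polynomial randomized approximation scheme (FPRAS) for the distance between any deterministic decomposable PC, such as a weighted d-DNNF, and any fully observed Bayesian network with table, decision-tree or logistic conditionals. The circuit need not follow a vtree, and the network may have any treewidth. The result also holds for factor graphs and weighted CNFs whose exact partition function is given. For Bayesian networks, determinism can be replaced by structured decomposability, which covers hidden Markov models. In contrast, equivalence to a CNF is coNP-hard if the partition function is withheld, or if the circuit is a mixture of two deterministic PCs. Our hardness results, together with the known FPRAS for #DNNF, settle eight of the nine open entries in the classification of Pote ⓡ Meel.

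## 1 Introduction

Probabilistic circuits are valued because they answer inference queries exactly and quickly. The distribution one actually cares about is often specified in another form, such as a Bayesian network or a weighted CNF, for which those queries are #P-hard. The circuit is then obtained by learning or by approximate compilation [20], and its quality is its total variation (TV) distance from the specification.

Pote ⓡ Meel [22] gave a closeness test, $\mathsf{Teq}$, which separates $d_{TV}\le\varepsilon$ from $d_{TV}\ge\eta$ using $O((\eta-\varepsilon)^{-2})$ samples. Its cost grows as the circuit improves, and is exponential when both thresholds are exponentially small. Equivalence tests [11] recognize distance zero but do not measure a nonzero distance. An approximation with *relative* error solves both problems, at a cost that does not depend on how small the distance is.

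Such approximations are harder to obtain. Bhattacharyya, Cormode, Fu and Meel [4] recently gave an FPRAS for two PCs that share a vtree. For Bayesian networks, an FPRAS is known when the two networks share a graph of bounded treewidth, and when one distribution is uniform [6]. For two general networks, even deciding whether the distance is zero is coNP-hard [5]. This leaves the case that arises when a circuit is checked against its specification: *can the distance be approximated to relative error when only one of the two models is tractable?*

We answer this question affirmatively for the two main families of tractable circuits. Throughout, variables are Boolean, parameters are rational, and every variable of the specification is observed.

1. **Deterministic circuits (Theorems 1 and 2).** Our algorithm $\mathsf{Rtv}$ is an FPRAS for the distance between any deterministic PC and any Bayesian network with table, decision-tree or logistic conditionals. It also applies to factor graphs and weighted CNFs with a given partition function. In particular, it handles two unstructured weighted d-DNNFs whenever one comes with an equivalent CNF on the same variables.

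2. **Structured circuits (Theorem 3).** There is an FPRAS for the distance between any structured PC, deterministic or not, and any Bayesian network with those conditionals or with noisy-OR conditionals. The graph of the network may be unrelated to the vtree.

3. **Hardness (Theorem 4).** Neither the partition function nor determinism can be dropped from the first result unless NP = RP. The first obstruction persists when the CNF lists all its prime implicates, which answers a question of [22].

$\mathsf{Rtv}$ follows the domain reduction scheme of [4], which passes small weighted sets of assignments up a circuit. That scheme relies on the probabilities having low rank across each cut of the shared vtree. For a general Bayesian network this rank is exponential. However, its *log*-probabilities have low rank across every cut, and determinism makes the log-probabilities of the circuit additive. The log-likelihood ratio is therefore a linear form in polynomially many features at every gate. Its truncated absolute value has expectation within a constant factor of the distance, and we construct reduced domains for this quantity.

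Section 2 gives definitions and related work. Section 3 presents $\mathsf{Rtv}$ and its analysis, and Section 4 treats structured circuits. Section 5 contains the classification and the hardness results, and Section 6 lists what remains open. One proof is deferred to Appendix A.

## 2 Background

Let $X=\{x_1,\dots,x_n\}$ be Boolean variables. For a nonnegative measure $\mu$ on a finite set, write $\mu[f]=\sum_a\mu(a)f(a)$. We use the languages NNF, DNNF, d-DNNF, SDNNF (structured DNNF) and PI (prime implicates) as in [12, 22].

An FPRAS for a quantity $d$ takes $\alpha,\delta\in(0,1)$ and returns $\hat d$ with $\Pr[|\hat d-d|\le\alpha d]\ge1-\delta$. It runs in time polynomial in the input length, $1/\alpha$ and $\log(1/\delta)$.

### 2.1 Probability distributions

The TV distance is
$$d_{TV}(P,Q)=\tfrac12\sum_\sigma|P(\sigma)-Q(\sigma)|=\sum_\sigma\big(Q(\sigma)-P(\sigma)\big)_+ .$$

**Probabilistic circuits:** A PC is a rooted DAG with $s$ gates. Each gate $v$ has a nonempty scope $X_v$ and defines a distribution $Q_v$ on $\{0,1\}^{X_v}$.

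- A leaf is a literal, and defines a point mass on its variable.
- A product gate has two children $v_0,v_1$ whose scopes partition $X_v$, and $Q_v=Q_{v_0}\otimes Q_{v_1}$.
- A sum gate has two children of scope $X_v$, and $Q_v=\lambda_0Q_{v_0}+\lambda_1Q_{v_1}$, where $\lambda_0,\lambda_1$ are positive rationals with sum one.

The root has scope $X$ and defines $Q$. Thus all our PCs are smooth and decomposable. A PC is *deterministic* if the children of each sum gate have disjoint supports. It is *structured* if there is a binary tree with leaf set $X$, called a vtree, such that every scope is the set of leaves below some node.

A satisfiable d-DNNF with literal weights becomes a deterministic PC in polynomial time. One removes constants, smooths, makes the gates binary, and weights the children of each OR gate in proportion to their weighted model counts.

**Specifications:** A *sum of products* is a function
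$$\ell(\sigma)=\sum_{j=1}^r\prod_{i=1}^n u_{ji}(\sigma_i),$$
given by rational numbers $u_{ji}(0),u_{ji}(1)$ of either sign.

**Definition 1.** A class of distributions is *log-separable* if, from the description of a member $P$,

1. the rational number $P(\sigma)$ can be computed in polynomial time, and
2. for each $b$ given in unary, one can compute in polynomial time a sum of products $\ell$ with $|P(\sigma)-e^{\ell(\sigma)}|\le2^{-b}$ for all $\sigma$.

A *factor model* is a distribution $P(\sigma)=Z^{-1}\prod_kf_k(\sigma)$, given with its exact partition function $Z$, whose factors have the following types.

- **Term factor:** a rational $\gamma\ge0$ if $\sigma$ satisfies a given conjunction of literals, and $1$ otherwise.
- **Counting factor:** a tabulated nonnegative rational function of $w\cdot\sigma$, for an integer vector $w$ written in unary.
- **Logistic factor:** $(1+\rho_0\prod_i\rho_i^{\sigma_i})^{\pm1}$, for positive rationals $\rho_i$.

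Tables, decision trees, clauses and literal weights are products of term factors. Parity and cardinality constraints are counting factors. A logistic conditional, given by rational odds ratios, is a logistic factor times term factors. Hence Bayesian networks with table, decision-tree or logistic conditionals are factor models with $Z=1$.

**Definition 2.** A class of networks $P(\sigma)=\prod_ip_i(\sigma_i\mid\sigma_{<i})$ has *separable conditionals* if each $p_i$ is rational, is computable in polynomial time, and can be approximated pointwise within $2^{-b}$ by a sum of products in time polynomial in $b$ and the input length.

**Proposition 1.** Factor models are log-separable. Table, decision-tree, noisy-OR and logistic conditionals are separable.

The proof is in Appendix A.

**Precision:** Given a PC and a specification as in either definition, we can compute a polynomially bounded integer $B$ such that all values $P(\sigma)$ and $Q_v(a)$ have denominators at most $2^B$. Put
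$$\tau=2^{-2B},\qquad d=d_{TV}(P,Q).$$
Since $d\ge|P(\sigma)-Q(\sigma)|$ for every $\sigma$, either $d=0$ or $d\ge\tau$.

### 2.2 Related work

**Additive error:** Canonne and Rubinfeld [8] estimate the distance from samples and probability evaluations. This approach underlies both $\mathsf{Teq}$ and the algorithms of [7] for graphical models. The divergence $\mathrm{KL}(Q\|P)$ from a deterministic circuit to a network with table or decision-tree conditionals can be evaluated efficiently [20]. It does not give a relative approximation of TV distance, and it can be infinite when the distance is exponentially small.

**Relative error:** Besides [4, 6], approximation schemes are known for product distributions [14], Markov chains [15], certain pairs of spin systems [16], and mixtures of a constant number of product distributions [13]. These results use exact or approximate inference for both models. The closest earlier result with an unrestricted network is the FPRAS for its distance from the uniform distribution [6, Theorem 1.4].

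**Techniques:** Bottom-up domain reduction for TV distance is due to [4]. In place of their Lewis weights we use sensitivity sampling [19]. We bound sensitivities by the peeling method of Varadarajan and Xiao [26], applied to the barycentric spanners of Awerbuch and Kleinberg [2]. Section 4 combines a standard hybrid argument with an estimator in the style of Karp, Luby and Madras [18].

## 3 $\mathsf{Rtv}$: a relative-error algorithm for deterministic circuits

The input is a deterministic PC $Q$ and a distribution $P$ from a log-separable class.

**The features.** Compute $\ell$ as in Definition 1 with $b=3B+1$. For each sum weight $\lambda$, compute a rational $\theta(\lambda)$ within $\tau/(2s)$ of $\ln\lambda$. Define $q_v$ on $\operatorname{supp}Q_v$ recursively:

- at a leaf, $q_v=0$;
- at a product gate, $q_v(a_0,a_1)=q_{v_0}(a_0)+q_{v_1}(a_1)$;
- at a sum gate, $q_v(a)=\theta(\lambda_c)+q_{v_c}(a)$, where $v_c$ is the unique child whose support contains $a$.

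The subcircuits below the two children of a product gate are disjoint, so each gate contributes at most once. The function $q$ at the root therefore satisfies $|q-\ln Q|\le\tau/2$. The feature vector of $a\in\operatorname{supp}Q_v$ is
$$y_v(a)=\Big(\big(\textstyle\prod_{x_i\in X_v}u_{ji}(a_i)\big)_{j\le r},\ q_v(a),\ 1\Big)\in\mathbb Q^{r+2}.$$

**The reduction.** A *spanner* of a finite family of nonzero vectors in $\mathbb Q^m$ is a subfamily of at most $m$ vectors that expresses every member with coefficients in $[-2,2]$.

A spanner can be found in polynomial time [2]. Start with a basis of the span chosen from the family. While some member has a coefficient of magnitude greater than two, exchange it with the corresponding basis vector. Each exchange more than doubles the magnitude of a fixed nonzero maximal minor of the basis. These minors have polynomial bit length, so there are polynomially many exchanges.

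The routine $\mathsf{Reduce}(\nu,y,K)$ takes a measure $\nu$ supported on at most $2^n$ points, nonzero vectors $y(a)\in\mathbb Q^m$, and a positive integer $K$.

1. Divide the support into buckets according to $\lfloor\log_2\nu(a)\rfloor$.
2. Within each bucket, repeatedly remove a spanner of the remaining points. Call the removed sets layers $1,2,\dots$.
3. Keep the points in layers $1,\dots,K$ with their weights.
4. For each bucket and each $j\ge1$, arrange the points of layers $2^{j-1}K<t\le2^jK$ in groups of $2^j$ slots, padding the last group with empty slots. Choose one slot uniformly and independently from each group. If it contains $a$, keep $a$ with weight $2^j\nu(a)$.

**The algorithm.** $\mathsf{Rtv}$ evaluates the circuit on sparse measures and reduces the result at every gate. At the root it integrates
$$h(\sigma)=\big(1-P(\sigma)/Q(\sigma)\big)_+ .$$
Since $P$ is normalized, $Q[h]=d$. Assignments outside the support of $Q$ never need to be examined.

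> **Algorithm 1:** $\mathsf{Rtv}(Q,P,\alpha,\delta)$
>
> 1. Set $\zeta\gets\alpha/(12s)$ and $K\gets\lceil22\zeta^{-2}(n+\lceil\log_2(4s/\delta)\rceil)\rceil$.
> 2. For each gate $v$, children first:
>    - at a leaf, $\mu_v\gets Q_v$;
>    - at a sum gate, $\mu_v\gets\mathsf{Reduce}(\lambda_0\mu_{v_0}+\lambda_1\mu_{v_1},\,y_v,\,K)$;
>    - at a product gate, $\mu_v\gets\mathsf{Reduce}(\mu_{v_0}\otimes\mu_{v_1},\,y_v,\,K)$.
> 3. Return $\hat d=\mu_{\mathrm{root}}[h]$.

**Theorem 1.** Let $Q$ be a deterministic PC, and let $P$ belong to a log-separable class.

A. If $P=Q$, then $\mathsf{Rtv}$ always returns $0$.

B. If $P\ne Q$, then $|\hat d-d|\le\alpha d$ with probability at least $1-\delta$.

**Theorem 2.** Under the same assumptions, $\mathsf{Rtv}$ uses a number of bit operations polynomial in the input length, $1/\alpha$ and $\log(1/\delta)$.

### 3.1 Proving the correctness of $\mathsf{Rtv}$

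We first analyze one reduction. We then bound $h$ by a function that reductions preserve, and finally follow the error through the circuit.

Call $g:\mathbb R\to\mathbb R_{\ge0}$ a *gauge* if
$$g\Big(\sum_jc_jt_j\Big)\le2\sum_jg(t_j)$$
for every nonempty finite sum with all $|c_j|\le2$. For any constant $c\ge0$, both $\min(|t|,1)+c$ and $|t|+c$ are gauges.

**Lemma 1.** Let $\mu=\mathsf{Reduce}(\nu,y,K)$, and let $\Lambda$ be the number of buckets.

1. The support of $\mu$ has at most $\Lambda(n+1)Km$ points. Each retained weight is multiplied by $2^j$ for some $0\le j\le n$, and $\mathbb E\,\mu(a)=\nu(a)$ for every $a$.
2. Fix a gauge $g$, a vector $z$, and a function $f$ with $0\le f(a)\le g_a:=g(\langle y(a),z\rangle)$. Put $\Gamma=\sum_a\nu(a)g_a$. For $0<\zeta\le1$,
$$\Pr\big[\,|\mu[f]-\nu[f]|>\zeta\Gamma\,\big]\le2e^{-\zeta^2K/22}.$$

*Proof.* A bucket has at most $2^n$ layers, so only $j\le n$ occurs in step 4. Step 3 keeps at most $Km$ points per bucket. Step 4 forms at most $\lceil Km/2\rceil\le Km$ groups for each bucket and each $j$. A point in a group is kept with probability $2^{-j}$. This proves part 1.

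For part 2, we may assume $\Gamma>0$, since otherwise both integrals vanish. Let $a$ lie in layer $t$, and let $S_1,\dots,S_t$ be the first $t$ layers of its bucket. The point $a$ was present when each of them was selected. Hence
$$g_a\le2\sum_{a'\in S_k}g_{a'}\qquad(k=1,\dots,t).$$
Within a bucket, $\nu(a)\le2\nu(a')$. Summing over these disjoint layers gives
$$t\,\nu(a)g_a\le4\Gamma.$$

If $a$ is in a group of $2^j$ slots, then $t>2^{j-1}K$, and so $2^j\nu(a)f(a)\le8\Gamma/K$. The groups thus make independent contributions to $\mu[f]$, each in $[0,8\Gamma/K]$. Their expectations sum to at most $\Gamma$, so their variances sum to at most $8\Gamma^2/K$. Bernstein's inequality bounds the probability in question by
$$2\exp\Big(-\frac{\zeta^2\Gamma^2}{16\Gamma^2/K+16\zeta\Gamma^2/(3K)}\Big)\le2e^{-\zeta^2K/22}.\qquad\square$$

On $\operatorname{supp}Q$, define
$$L=\ell-q,\qquad G=\min(|L|,1)+\tau.$$

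**Lemma 2.** We have $0\le h\le G$. If $P\ne Q$, then $Q[G]\le6d$.

*Proof.* Write $\psi(t)=\min(|t|,1)$. This function is 1-Lipschitz, and
$$(1-e^t)_+\le\psi(t)\le1.6\,|1-e^t|.$$
The first inequality follows from $e^t\ge1+t$, as does the second when $t\ge0$. For $t<0$, concavity gives $1-e^{-|t|}\ge(1-e^{-1})\psi(t)$.

Let $L_0=\ell-\ln Q$. Then $|L-L_0|\le\tau/2$. Since $Q\ge2^{-B}$ on its support, we also have $|e^{L_0}-P/Q|\le2^{B-b}=\tau/2$. Therefore
$$h\le(1-e^{L_0})_++\tau/2\le\psi(L_0)+\tau/2\le G.$$
In the other direction,
$$G\le\psi(L_0)+1.5\tau\le1.6\,|1-P/Q|+2.3\tau.$$
Taking expectations gives $Q[G]\le3.2d+2.3\tau$. If $P\ne Q$, then $\tau\le d$. $\square$

Call $\beta\in\{0,1\}^{X\setminus X_v}$ a *context* of $v$ if there is a constant $c$ such that, for every $a\in\operatorname{supp}Q_v$,
$$(a,\beta)\in\operatorname{supp}Q\qquad\text{and}\qquad q(a,\beta)=q_v(a)+c.$$
The recursive definition of $q_v$ gives three facts.

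- The empty assignment is a context of the root.
- A context of a sum gate is a context of both children. This is where determinism is used.
- If $\beta$ is a context of a product gate $v$ and $a_1\in\operatorname{supp}Q_{v_1}$, then $(a_1,\beta)$ is a context of $v_0$. The same holds with the children exchanged.

In a context, $L$ is linear in the features:
$$L(a,\beta)=\langle y_v(a),z_\beta\rangle,\qquad z_\beta=\Big(\big(\textstyle\prod_{x_i\notin X_v}u_{ji}(\beta_i)\big)_{j\le r},\,-1,\,-c\Big).\tag{1}$$

Write $F_\beta=F(\cdot,\beta)$, and let $\nu_v$ be the measure passed to $\mathsf{Reduce}$ at $v$. Both $\nu_v$ and $\mu_v$ are supported within $\operatorname{supp}Q_v$. Let $\mathtt{Good}$ be the event that
$$|\mu_v[F_\beta]-\nu_v[F_\beta]|\le\zeta\,\nu_v[G_\beta]\tag{2}$$
for every internal gate $v$, every context $\beta$ of $v$, and both $F\in\{h,G\}$.

Condition on the choices made before $v$ is processed. By (1) and Lemma 2, Lemma 1 applies to each inequality (2). The contexts do not depend on the random choices, and each gate has at most $2^n$ of them. Thus
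$$\Pr[\overline{\mathtt{Good}}]\le4s\,2^ne^{-\zeta^2K/22}\le\delta.\tag{3}$$

Set $k_v=0$ at leaves, $k_v=1+\max(k_{v_0},k_{v_1})$ at sum gates, and $k_v=1+k_{v_0}+k_{v_1}$ at product gates. The children of a product gate have disjoint subcircuits, so $k_v$ is at most the number of gates in the subcircuit of $v$. In particular, $k_v\le s$.

**Lemma 3.** Assume $\mathtt{Good}$. For every gate $v$, every context $\beta$ of $v$, and $F\in\{h,G\}$,
$$|\mu_v[F_\beta]-Q_v[F_\beta]|\le\big((1+\zeta)^{k_v}-1\big)\,Q_v[G_\beta].$$

*Proof.* We use induction; leaves have no error. For an internal gate, put $\rho=(1+\zeta)^{k_v-1}$. We first show that
$$|\nu_v[F_\beta]-Q_v[F_\beta]|\le(\rho-1)\,Q_v[G_\beta].\tag{4}$$
At a sum gate, (4) is the weighted sum of the inequalities for the children.

At a product gate, put $\rho_c=(1+\zeta)^{k_{v_c}}$, so that $\rho=\rho_0\rho_1$. Apply the hypothesis to $v_1$ in each context $(a_0,\beta)$, and integrate against $Q_{v_0}$:
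$$|(Q_{v_0}\otimes\mu_{v_1})[F_\beta]-Q_v[F_\beta]|\le(\rho_1-1)\,Q_v[G_\beta].$$
For $F=G$, this implies $(Q_{v_0}\otimes\mu_{v_1})[G_\beta]\le\rho_1Q_v[G_\beta]$. Next apply the hypothesis to $v_0$ in each context $(a_1,\beta)$, and integrate against $\mu_{v_1}$:
$$|\nu_v[F_\beta]-(Q_{v_0}\otimes\mu_{v_1})[F_\beta]|\le(\rho_0-1)\rho_1\,Q_v[G_\beta].$$
Adding the two bounds proves (4).

By (4) with $F=G$, the right side of (2) is at most $\zeta\rho\,Q_v[G_\beta]$. Adding (2) and (4) gives the coefficient $\rho(1+\zeta)-1$, as required. $\square$

*Proof of Theorem 1.* If $P=Q$, then $h=0$. Otherwise assume $\mathtt{Good}$, which by (3) has probability at least $1-\delta$. Lemma 3 at the root and Lemma 2 give
$$|\hat d-d|\le\big((1+\zeta)^s-1\big)\,Q[G]\le(e^{\alpha/12}-1)\cdot6d\le\alpha d.\qquad\square$$

*Proof of Theorem 2.* By Lemma 1 and induction, each nonzero weight of $\mu_v$ or $\nu_v$ has the form $2^kQ_v(a)$ for an integer $0\le k\le nk_v$. These weights have polynomial bit length and lie in $[2^{-B},2^{ns}]$. Every reduction therefore has at most $B+ns+1$ buckets, and every $\mu_v$ has at most
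$$N=(B+ns+1)(n+1)K(r+2)$$
points. Each call to $\mathsf{Reduce}$ receives at most $N^2$ feature vectors, all of polynomial bit length. The final sum is evaluated exactly. Contexts occur only in the analysis and are never enumerated. $\square$

**Corollary 1.** TV distance has an FPRAS for each of the following pairs over the same Boolean variables:

1. a weighted d-DNNF and a factor model, including any Bayesian network with table, decision-tree or logistic conditionals;
2. two weighted d-DNNFs, one of which is given with an equivalent CNF;
3. two Bayesian networks with table conditionals on arbitrary graphs, one of which has a moral graph of bounded treewidth.

*Proof.* Part 1 follows from Proposition 1. In part 2, the CNF and its literal weights form a factor model, and the equivalent d-DNNF supplies $Z$. In part 3, the network of bounded treewidth compiles in polynomial time into a deterministic PC [10]. $\square$

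**Using $\mathsf{Rtv}$ as a closeness test.** Given $0\le\varepsilon<\eta\le1$, run $\mathsf{Rtv}$ with $\alpha=(\eta-\varepsilon)/(3\eta)$, and accept when $\hat d\le(\varepsilon+\eta)/2$. This separates $d\le\varepsilon$ from $d\ge\eta$ with probability at least $1-\delta$. The dependence on the thresholds is polynomial in their bit length and in $\eta/(\eta-\varepsilon)$. For example, separating $2^{-n}$ from $2^{-n+1}$ takes polynomial time.

## 4 Structured circuits with latent variables

Without determinism, $\ln Q$ is no longer additive. For a directed specification, we can instead compare the two models one conditional at a time.

**Theorem 3.** There is an FPRAS for $d_{TV}(P,Q)$ when $Q$ is a structured PC and $P$ belongs to a class of networks with separable conditionals.

*Proof.* We construct an unbiased estimator whose second moment is $O(n^2d^2)$. It is identically zero when $P=Q$, so in bounding its moments we assume $d\ge\tau$.

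**Step 1: local differences.** Using $Q(\sigma_{\le i})$ for a marginal probability, define
$$D_i(\sigma_{\le i})=Q(\sigma_{\le i})-Q(\sigma_{<i})\,p_i(\sigma_i\mid\sigma_{<i}),$$
$$\Delta_i(\sigma)=D_i(\sigma_{\le i})\prod_{j>i}p_j(\sigma_j\mid\sigma_{<j}).$$
The sum $\sum_i\Delta_i$ telescopes to $Q-P$. Also,
$$D_i=(Q_{\le i}-P_{\le i})+(P_{<i}-Q_{<i})\,p_i,$$
so $\|D_i\|_1\le4d$.

Put $R(\sigma)=|Q(\sigma)-P(\sigma)|/\sum_i|\Delta_i(\sigma)|$, with $R=0$ when the denominator vanishes. This number lies in $[0,1]$ and is computable exactly. For $a\in\{0,1\}^i$, let $\sigma^a$ be a random extension drawn using $p_{i+1},\dots,p_n$. Then
$$2d=\sum_{i=1}^n\ \sum_{a\in\{0,1\}^i}|D_i(a)|\ \mathbb E\,R(\sigma^a).\tag{5}$$

**Step 2: features.** Fix $i$ and put $b=n+1+2B$. Approximate $p_i$ within $2^{-b}$ by a sum of products $\sum_k\prod_{j\le i}u_{kj}(a_j)$. Let $\widetilde D_i$ be the result of substituting this approximation into $D_i$, and set $G_i=|\widetilde D_i|+2^{-b}$. Then
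$$|D_i|\le G_i,\qquad \Gamma_i:=\sum_aG_i(a)\le4d+\tau\le5d.$$

Give each variable after $x_i$ the single value $*$, meaning that it is summed out. Let $a^*$ be $a$ with the coordinate $x_i$, if present, also replaced by $*$.

For a vtree node with variable set $S$, the circuit output is linear in the gates of scope $S$:
$$Q(a,\beta)=\sum_{v:X_v=S}Q_v(a)\,c_v(\beta).$$
This follows by induction over the gates whose scopes contain $S$. At a product gate with a strictly larger scope, one child contains $S$ and the other is disjoint from it. The identity remains valid when variables are summed out. Hence $\widetilde D_i(a,\beta)$, for each fixed $\beta$, is linear in
$$y_S(a)=\Big(1,\ \big(Q_v(a)\big)_v,\ \big(Q_v(a^*)\textstyle\prod_{x_j\in S,\,j\le i}u_{kj}(a_j)\big)_{v,k}\Big),$$
where $v$ ranges over the gates of scope $S$.

**Step 3: reduction along the vtree.** At each leaf, start with counting measure on its domain. At an internal node $S$ with children $S_0,S_1$, put
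$$\mu_S=\mathsf{Reduce}(\mu_{S_0}\otimes\mu_{S_1},\,y_S,\,K).$$
Let $\mu^{(i)}$ be the measure at the root. The two subtrees of a node use independent randomness, so Lemma 1 gives $\mathbb E\,\mu^{(i)}(a)=1$ for every $a$. All nonzero weights are powers of two between $1$ and $2^{n^2}$, so each reduction has at most $n^2+1$ buckets.

Take $\zeta=1/(2n)$, and choose a polynomially bounded $K$ with
$$2n\,2^ne^{-\zeta^2K/22}\le2^{-2n^2}.$$
Apply Lemma 1 with the gauge $|t|+2^{-b}$ to every internal node and every outside assignment $\beta$. Except with probability $2^{-2n^2}$, no reduction increases the integral of any $G_i(\cdot,\beta)$ by more than a factor $1+\zeta$.

On this event, induction up the vtree gives
$$\mu_S[G_i(\cdot,\beta)]\le(1+\zeta)^{|S|-1}\sum_aG_i(a,\beta)\qquad\text{for all }\beta.$$
As in Lemma 3, the inductive step applies the bounds for the two children in turn, followed by the bound for the reduction. In particular, $\mu^{(i)}[G_i]\le2\Gamma_i$. In all cases $\mu^{(i)}[G_i]\le2^{n^2}\Gamma_i$. Therefore
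$$\mathbb E\big(\mu^{(i)}[G_i]^2\big)\le5\Gamma_i^2\le125d^2.$$

**Step 4: the estimator.** Draw the extensions $\sigma^a$ with fresh randomness, and put
$$Y_i=\sum_a\mu^{(i)}(a)\,|D_i(a)|\,R(\sigma^a),\qquad Y=\tfrac12\sum_iY_i.$$
By (5), $\mathbb EY=d$. Since $0\le Y_i\le\mu^{(i)}[G_i]$, Cauchy–Schwarz gives $\mathbb EY^2\le32n^2d^2$. The median of $O(\log(2/\delta))$ averages, each of $O(n^2/\alpha^2)$ independent copies of $Y$, has the required accuracy.

Each copy takes polynomial time. The draws from the rational conditionals can be simulated with fair coins at a total additional failure probability of $\delta/2$. $\square$

Theorem 3 allows $Q$ to be a hidden Markov model, a latent tree model, or a mixture of arbitrarily many product distributions.

## 5 A characterization of the complexity of testing

We return to pairs of Boolean circuits with literal weights, as classified in [22]. Table 1 updates that classification. Closeness here means the additive problem solved by $\mathsf{Teq}$.

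| | NNF | PI | DNNF | SDNNF | d-DNNF |
|---|---|---|---|---|---|
| NNF | H / H | | | | |
| PI | H / H | **?** / **H** | | | |
| DNNF | H / H | H / **H** | H / **T** | | |
| SDNNF | H / H | H / **H** | H / **T** | H / T | |
| d-DNNF | H / H | **H** / **H** | H / **T** | H / T | T / T |

*Table 1: Equivalence / closeness. T means randomized polynomial time, and H means that such an algorithm would imply NP = RP. The nine bold entries were open in [22].*

### 5.1 Upper bounds

The three bold T entries follow from existing results. Meel and de Colnet [21] give an FPRAS for the number of models of a DNNF. Weights are handled in the manner of [9]. After smoothing, simulate a weight $p/q$ on $x$ by replacing the literals $x$ and $\neg x$ with $x\wedge[u<p]$ and $\neg x\wedge[u<q-p]$, where $u$ is a block of $\lceil\log_2q\rceil$ fresh bits belonging to $x$. Decomposability is preserved. DNNFs are closed under conditioning, so approximate counting yields approximate sampling [17], and $\mathsf{Teq}$ applies.

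### 5.2 Hardness

**Theorem 4.**

A. Equivalence of a PI formula and a d-DNNF is coNP-hard, even with uniform weights.

B. Let $Q$ be a mixture of two deterministic PCs, and let $P$ be uniform on the models of a CNF whose exact model count is given. Deciding whether $P=Q$ is coNP-hard.

C. For all fixed $0<\varepsilon<\eta<1$, it is NP-hard to distinguish $d_{TV}\ge\eta$ from $d_{TV}\le\varepsilon$ for a weighted PI formula and a point mass.

Part A shows that Corollary 1(1) needs the partition function, and part B shows that Theorem 1 needs determinism. A point mass is described by a conjunction of literals, which belongs to every language in Table 1. Part C therefore settles the four open closeness entries involving PI.

*Proof.* For A and B, start from a CNF $\Phi$ with at most three literals per clause and at most three occurrences per variable. Satisfiability of such formulas is NP-complete [24]. For each occurrence $o$, introduce variables $a_o,b_o,c_o$. Define three formulas:

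- $A_1$ says that the variables $a_o$ satisfy the clauses of $\Phi$, and that the $c_o$ agree over the occurrences of each original variable;
- $A_2$ says that $a_o=b_o$ for all $o$;
- $A_3$ says that $b_o=c_o$ for all $o$.

Then $A_1\wedge A_2\wedge A_3$ is satisfiable exactly when $\Phi$ is. Each $A_i$ is a conjunction of satisfiable constraints on disjoint sets of at most three variables.

The constraints of any two of these formulas form connected components with at most six variables. By reading the components one after another, we obtain a constant-width OBDD for any Boolean combination of the two formulas.

**Part A.** Put
$$F=A_1\vee A_2\vee A_3,\qquad D=(A_1\wedge\neg A_2)\vee(A_2\wedge\neg A_3)\vee(A_3\wedge\neg A_1).$$
Arenas, Broadrick, Liew and Van den Broeck use this cyclic disjunction in their work on negation [1, Proposition 5.1]. Its three disjuncts are mutually exclusive and have small OBDDs, so $D$ has a small d-DNNF. It is satisfiable, since $A_2\wedge\neg A_3$ is.

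The prime implicates of $A_i$ are those of its individual constraints. A non-tautological clause is implied by $F$ exactly when it contains a prime implicate of each $A_i$. We can therefore list the prime implicates of $F$ in polynomial time by forming all such unions of three clauses and discarding tautologies and subsumed clauses.

Finally, $D$ is equivalent to $F\wedge\neg(A_1\wedge A_2\wedge A_3)$. The uniform distributions on $F$ and $D$ agree exactly when $\Phi$ is unsatisfiable.

**Part B.** Let $U=A_1$ and $V=A_2\wedge A_3$, and let $z$ be a fresh variable. The formula
$$H=(U\vee V)\wedge(z\to U)\wedge(z\to V)$$
has a polynomial-size CNF. Its model count is
$$Z=\#(U\vee V)+\#(U\wedge V)=\#U+\#V,$$
which we compute from the two OBDDs. Let $P$ be uniform on $H$, and set
$$Q(\sigma,z)=(1-z)\,\frac{U(\sigma)+V(\sigma)}{Z}.$$
This is a mixture of two deterministic PCs. If $U\wedge V$ is unsatisfiable, then $P=Q$. Otherwise $P$ gives positive probability to $z=1$, whereas $Q$ does not.

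**Part C.** We make a known configuration compete with one that is hard to find, as in hardness proofs for testing spin systems [3]. Consider a graph on $m$ vertices and an integer $1\le k\le m$. Add a vertex $u$ adjacent to all the others. The clauses $\neg x\vee\neg y$, one for each edge, are exactly the prime implicates of the formula describing its independent sets.

Choose a positive integer $c$ with $2^{-c}\le\min(\varepsilon,1-\eta)$, and put $M=2^{m+c}$. Give every original vertex odds $M^2$, and give $u$ odds $M^{2k-1}$. Let $W=\sum_IM^{2|I|}$, summed over the independent sets of the original graph. The distance from the point mass at $\{u\}$ is
$$\frac{W}{W+M^{2k-1}}.$$
If there is no independent set of size $k$, then $W\le2^mM^{2k-2}$, and the distance is at most $2^{-c}\le\varepsilon$. If there is one, then $W\ge M^{2k}$, and the distance is at least $M/(M+1)\ge\eta$. $\square$

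## 6 Conclusion and future work

We have shown that a deterministic or structured circuit can be compared with a fully observed Bayesian network to relative error, for the standard types of conditionals and without any inference in the network. For deterministic circuits, the same holds for factor models with a given partition function. The polynomials in our running times are large, and we have not implemented the algorithms.

Three questions remain open here. The first is whether two arbitrary d-DNNFs admit an FPRAS when neither comes with a CNF. The second is whether Theorem 3 extends to undirected factor models. The third is the last entry of Table 1. Equivalence of two PI formulas with the same weights amounts to comparing their clause sets, but we do not resolve the case of different weights.

## A Proof omitted from the paper

We prove Proposition 1. Say that a function on $\{0,1\}^n$ is *approximable* if a sum of products within $2^{-b}$ of it can be computed in time polynomial in $b$ and its description length. A sum of polynomially many approximable functions is approximable.

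### A.1 Logistic functions

**Lemma 4.** Let $t(\sigma)=\ln\rho_0+\sum_i\sigma_i\ln\rho_i$, where the $\rho_i$ are positive rationals. Then $\ln(1+e^{t})$ and $1/(1+e^{t})$ are approximable.

*Proof.* Both functions are 1-Lipschitz in $t$, so we may replace each $\ln\rho_i$ by a sufficiently accurate rational. There is then a polynomially bounded integer $M\ge1$ with $|t(\sigma)|\le M$ for all $\sigma$.

We use the following result [25, Theorem 8.2]. Suppose that a function is analytic and bounded by $C$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then its Chebyshev interpolant of degree $k$ has error at most $4C\varrho^{-k}/(\varrho-1)$ on $[-1,1]$.

Take $\varrho=1+1/M$. In this ellipse, $|u|\le2$ and $|\operatorname{Im}(Mu)|\le1$, so $\operatorname{Re}(1+e^{Mu})\ge1$. Hence $\ln(1+e^{Mu})$ and $1/(1+e^{Mu})$ are analytic there and bounded by $2M+3$. Degree $O(M(b+\log M+1))$ suffices. The coefficients of the interpolant can be computed to polynomially many bits in polynomial time.

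It remains to write each power of the rational linear form $t/M=\sum_{i=0}^nw_i\sigma_i$, where $\sigma_0=1$, as a sum of products. We use Saxena's duality trick [23]. Let $E_k$ be the Taylor polynomial of degree $k$ of the exponential. Then
$$\Big(\sum_{i=0}^nw_i\sigma_i\Big)^k=k!\,[\xi^k]\prod_{i=0}^nE_k(\xi w_i\sigma_i).$$
The product has degree at most $(n+1)k$ in $\xi$. By interpolation, its coefficient of $\xi^k$ is a fixed rational combination of its values at $\xi=0,1,\dots,(n+1)k$. Each value is a product of functions of single variables, and all numbers have polynomial bit length. $\square$

### A.2 Proof of Proposition 1

Consider a factor model with $m$ factors. Since $Z$ is given, $P(\sigma)$ can be evaluated exactly.

Choose a polynomially bounded integer $M\ge1$ such that $Z^{-1}$ and every factor value are at most $e^M$. Replace each zero value of a factor by $e^{-(m+1)M-b-2}$, and let $P'$ be the resulting function, with $Z$ unchanged. Then $P'=P$ wherever $P>0$, and $0<P'\le e^{-b-2}$ elsewhere.

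The logarithm of each modified factor is approximable:

- For a term factor, it is a constant times the indicator of a conjunction, which is a single product.
- For a counting factor, round the logarithms of the table entries to rationals and interpolate them by a polynomial in $2^{w\cdot\sigma}$. Every power of this expression is a product. Since $w$ is unary, the degree and the bit lengths are polynomial.
- For a logistic factor, apply Lemma 4.

Adding these approximations and an approximation of $-\ln Z$, we obtain a sum of products $\ell$ with $|\ell-\ln P'|\le2^{-b-2}$. Where $P>0$,
$$|e^\ell-P|\le e^{2^{-b-2}}-1\le2^{-b}.$$
Where $P=0$, we have $e^\ell\le e^{-b-1}\le2^{-b}$. Thus factor models are log-separable.

Finally, table and decision-tree conditionals are linear combinations of indicators of conjunctions. A noisy-OR conditional gives $x_i=0$ a probability that is a product of functions of single parents, and gives $x_i=1$ the complementary probability. All three types are therefore exact sums of products. Logistic conditionals are approximable by Lemma 4. $\square$
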